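# Quasiconvex Integration outside a Set of Small Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a measurable vector field on a subset of $\mathbb R^d$ of finite measure. We determine when $T$ is, outside sets of arbitrarily small measure, the gradient of a $C^1$ quasiconvex function. Two conditions, both required on compact subsets of nearly full measure, are necessary and sufficient. The first is the cyclic inequality $(R)$ of Bachir, Daniilidis and Penot, relaxed by a constant and imposed where $T\neq0$. The second concerns only points that share a tangent half-space. If there are no such points, $T$ can be multiplied by any positive measurable function without affecting the answer. Cyclic quasimonotonicity does not suffice, even for a continuous nonvanishing field on a compact subset of the plane. We also prove that, on a set of finite measure, every quasiconvex function coincides with a $C^1$ quasiconvex function outside a set of arbitrarily small measure.

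**Mathematics Subject Classifications (2020):** Primary: 26B25; Secondary: 47H05, 52A41.

**Key words:** quasiconvex function, lower subdifferential, integration, Lusin property.

## 1. Introduction

By Rockafellar's theorem [19], an operator has a convex potential exactly when it is cyclically monotone. The gradient $T$ of a quasiconvex function is only *cyclically quasimonotone* [10]: along each cycle $x_0,\dots,x_n,x_{n+1}=x_0$, at least one of the numbers $\langle T(x_i),x_{i+1}-x_i\rangle$ is nonpositive. Bachir, Daniilidis and Penot [5] raised the problem of what must be added to this condition to obtain a quasiconvex potential, for a subdifferential that generalizes the derivative. They then turned to Plastria's lower subdifferential [17],
$$\partial^<f(x)=\{v: f(y)-f(x)\ge\{\langle v,y-x\rangle\}^-\ \text{for all } y\},\qquad \{a\}^-:=\min\{a,0\},$$
and showed that integration in this sense, normalized at a base point $x_0$, is governed by a cyclic inequality $(R(x_0))$.

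Recently De Pascale and Pegon [12, 13] proved that every cyclically quasimonotone operator on a separable Banach space is normal to the sublevel sets of a quasiconvex function. Neither result makes $T$ the derivative of the potential. Indeed, the lower subdifferential and the normal cone are both stable under multiplication by scalars $\lambda\ge1$.

In this article we study the equation $\nabla g=T$ itself, for a single-valued measurable operator on a set $A\subseteq\mathbb R^d$ of finite measure. We call $T$ *nearly integrable* if, for every $\varepsilon>0$, some quasiconvex $g\in C^1(\mathbb R^d)$ satisfies $\nabla g=T$ on $A$ outside a set of measure less than $\varepsilon$. Without the quasiconvexity requirement every $T$ would qualify, by Alberti's theorem [1]. With convexity in its place, the answer is cyclic monotonicity outside small sets, by [19] and [3].

Our main result, Theorem 5.1, characterizes nearly integrable operators by two conditions on compact subsets of nearly full measure.

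* Where $T\ne0$, the inequality of [5] holds at every base point, up to a multiplicative constant. This condition concerns the direction of $T$. In Section 4 we show that it is equivalent to the existence of an integrating factor.
* A first-order relation holds between points with the same tangent half-space. It is described in Section 2, and it is the only restriction on the length of $T$.

For example, if $f$ is continuous and strictly quasiconvex, then $\mu\nabla f$ is nearly integrable for *every* measurable $\mu\ge0$. On the other hand, in Section 6 we construct a continuous cyclically quasimonotone operator, on a planar compact set of positive measure, all of whose potentials in the sense of [13] have zero gradient almost everywhere on that set.

The proof relies on a second result, Theorem 3.2: on a set of finite measure, an arbitrary quasiconvex function agrees with a $C^1$ quasiconvex function outside a small set. The convex counterpart, with $C^{1,1}$ functions, is due to Azagra and Hajłasz [3] and rests on the extension theory of Azagra and Mudarra [4]. Quasiconvex extension is more delicate, since a Lipschitz quasiconvex function on a convex body may have no continuous quasiconvex extension (see [11]).

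Throughout, quasiconvex functions are real-valued on $\mathbb R^d$ unless stated otherwise, and no semicontinuity is assumed. We write $|\cdot|$ for Lebesgue measure and $\operatorname{ri}$ for relative interior, and $A$ is a measurable set with $|A|<\infty$. A property holds *on large subsets of $A$* if, for every $\varepsilon>0$, it holds on some compact $K\subseteq A$ with $|A\setminus K|<\varepsilon$. To *shrink* a set is to replace it by a compact subset with an arbitrarily small loss of measure. For $v\ne0$ we put $\Pi(x,v)=\{z:\langle v,z-x\rangle\ge0\}$, and $\Pi_x=\Pi(x,T(x))$.

We use freely Crouzeix's theorem that quasiconvex functions on $\mathbb R^d$ are Fréchet differentiable almost everywhere [8, 9]. We also use that two almost everywhere differentiable functions which agree on a set have the same gradient almost everywhere on it.

## 2. Flats of the Gradient of a Quasiconvex Function

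DEFINITION 2.1. Let $T:K\to\mathbb R^d$. The points of $K^*=\{x\in K:T(x)\ne0\}$ are called *regular*. The *flat* of $x\in K^*$ is $\Phi(x)=\{y\in K^*:\Pi_y=\Pi_x\}$. We say that $T$ has property $(F)$ at $x$ if

(F1) $T$ does not vanish on $K\cap\operatorname{conv}\Phi(x)$;

(F2) for each $y\in\Phi(x)\setminus\{x\}$, as $z\to x$ in $K$,
$$\langle T(z),z-y\rangle=\frac{\|T(x)\|}{\|T(y)\|}\langle T(x),z-x\rangle+o(\|z-x\|).$$

If this holds at every regular point, $T$ has property $(F)$ on $K$.

This property passes to subsets, and it is automatic when all flats are singletons.

In the rest of this section $f$ is quasiconvex, $T=\nabla f$, and $K$ is a compact set of differentiability points to which $f$ and $T$ have continuous restrictions. For regular $x$, quasiconvexity gives
$$f>f(x)\quad\text{on }\operatorname{int}\Pi_x. \tag{1}$$
Put $\Gamma(x)=\{y\in K\cap\Pi_x:f(y)\le f(x)\}$. By (1), each $y\in\Gamma(x)$ lies on $\partial\Pi_x$ and satisfies $f(y)=f(x)$ and $T(y)\in[0,\infty)T(x)$. Thus $\Phi(x)=\Gamma(x)\cap K^*$. Note also that $K\cap\operatorname{conv}\Gamma(x)=\Gamma(x)$.

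The next lemma is a version, for nested convex sets, of the negligibility of relative boundaries of faces [16, 7]. Its proof uses Macbeath regions, in the spirit of [14].

LEMMA 2.2. *Almost every $x\in K^*$ belongs to $\operatorname{ri}\operatorname{conv}\Gamma(x)$.*

*Proof.* The sets $C_x=\operatorname{conv}\{y\in K:f(y)\le f(x)\}$ are nested. Those with empty interior therefore lie in one hyperplane, and we disregard the corresponding points $x$. The map $x\mapsto\operatorname{conv}\Gamma(x)$ is upper semicontinuous on $K^*$, so the points where the conclusion fails form a Borel set. It suffices to show that each compact subset $X$ of this set is null.

Fix an open cube $B$. For $x\in X\cap B$, choose $y\in B\cap\operatorname{ri}\operatorname{conv}\Gamma(x)$ and put
$$Q=\{z\in C_x\cap B:\langle T(x),z-x\rangle>-\delta\},\qquad G=\tfrac12(y+Q)\subseteq Q.$$
Every $x'\in X\cap\operatorname{conv}\Gamma(x)$ satisfies $\Gamma(x')=\Gamma(x)$. Hence $X$ misses $\operatorname{ri}\operatorname{conv}\Gamma(x)$, and in particular the compact set $\frac12(y+\operatorname{conv}\Gamma(x))$. We can therefore fix $\delta>0$ so small that $G\subseteq B\setminus X$.

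By John's theorem there are a point $c$ and an open ellipsoid $E$ centered at $0$ with $c+E\subseteq G\subseteq c+2dE$. With $\beta=8d$ we have $Q-Q\subseteq\beta E$, so $x\in c+\beta E$. For $w\in c+\frac12E$,
$$\tfrac12E\subseteq\{v:w\pm v\in C_x\cap B\}\subseteq\beta E. \tag{2}$$
The second inclusion holds because one of the points $w\pm v$ belongs to $Q$.

Suppose that the sets $c+\frac12E$ and $c'+\frac12E'$ attached to $x$ and $x'$ meet. Since $C_x$ and $C_{x'}$ are nested, (2) gives $E\subseteq2\beta E'$ or $E'\subseteq2\beta E$. Suppose also that $|E|\le2|E'|$. Mapping $E'$ to a ball and comparing semiaxes, we get in both cases $E\subseteq\kappa E'$, where $\kappa=2(2\beta)^d$. Consequently $x\in c'+2\beta\kappa E'$.

Vitali's selection by decreasing volume gives a disjoint subfamily such that each set $c+\frac12E$ meets a selected one of at least half its volume. It follows that
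$$|X\cap B|\le(4\beta\kappa)^d\,|B\setminus X|.$$
Sum this over the dyadic cubes of side $2^{-j}$ that meet $X$, and let $j\to\infty$. We obtain $|X|=0$. □

LEMMA 2.3. *For almost every $x\in K^*$, we have $\Gamma(x)=\Phi(x)$, the function $v=1/\|T\|$ agrees on $\Phi(x)$ with an affine function, and $T$ has property $(F)$ at $x$.*

*Proof.* Let $x$ be as in Lemma 2.2, and write $t=f(x)$ and $n=T(x)/\|T(x)\|$. Any finitely many points of $\Gamma(x)$ occur in some convex combination $x=\sum\lambda_iy_i$ with $y_i\in\Gamma(x)$ and all $\lambda_i>0$.

If $T(y_1)=0$, then $f(x+\lambda_1\tau n)\le\max\{f(y_1+\tau n),t\}=t+o(\tau)$, contrary to $T(x)\neq0$. Thus $\Gamma(x)=\Phi(x)$, and (F1) follows.

Next, $f(y_i+\tau v(y_i)n)=t+\tau+o(\tau)$, so
$$f\Big(x+\tau\sum\lambda_iv(y_i)\,n\Big)\le t+\tau+o(\tau).$$
Using both signs of $\tau$, we find $\sum\lambda_iv(y_i)=v(x)$. The weights may be perturbed by any affine dependence among the $y_i$. Hence $v$ respects all affine dependences in $\Phi(x)$ and has an affine extension.

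Finally let $z\to x$ in $K$. Put $n_z=T(z)/\|T(z)\|$, $\tau=f(z)-t$ and $\eta(y)=\langle n_z,z-y\rangle$. Apply (1) at $z$ to the points $y_i+\eta'n_z$ with $\eta'\downarrow\eta(y_i)$. This gives $\tau\le\eta(y_i)(\|T(y_i)\|+o(1))$, whence
$$\eta(y_i)-v(y_i)\tau\ge-o(\|z-x\|).$$
The average of the left-hand sides with weights $\lambda_i$ is $\eta(x)-v(x)\tau=o(\|z-x\|)$. Each of them is therefore $o(\|z-x\|)$. Multiplication by $\|T(z)\|$ gives (F2). □

## 3. Smoothing a Quasiconvex Function outside a Small Set

As in [4], we shall take envelopes of a majorant of the data. The quasiconvex envelope need not be differentiable, so we approximate it by logarithms of convex envelopes of exponentials and combine infinitely many of these. The approximation by powers is known in the calculus of variations (see [18]). The differentiability argument for convex envelopes comes from [6, 15].

PROPOSITION 3.1. *Let $f$ be quasiconvex, $T=\nabla f$, and let $K$ be a nonempty compact set such that:*

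(i) *$f$ is differentiable at the points of $K$, uniformly on $K$, and $f|_K$, $T|_K$ are continuous;*

(ii) *no point of $K$ is a local minimizer of $f$, and $\{f<\min_Kf\}$ has an interior point $o$;*

(iii) *for every $x\in K^*$, $\Gamma(x)=\Phi(x)$ and $1/\|T\|$ agrees on this set with an affine function.*

*Then some coercive quasiconvex $g\in C^1(\mathbb R^d)$ agrees with $f$ on $K$.*

*Proof. Step 1: a minorant and a majorant.* Let $N$ be the set of pairs $(x,n)$ with $x\in K$, $\|n\|=1$ and $f\ge f(x)$ on $\operatorname{int}\Pi(x,n)$. It is compact, and by separation it projects onto $K$. By (ii), for $(x,n)\in N$,
$$\langle n,o-x\rangle<0,\qquad \langle n,y-x\rangle\le0\quad\text{if }y\in K,\ f(y)\le f(x). \tag{3}$$
The function
$$p(z)=\max\{f(x):(x,n)\in N,\ z\in\Pi(x,n)\}\qquad(\max\emptyset=-\infty)$$
is upper semicontinuous, quasiconvex and bounded above. It equals $-\infty$ near $o$, and $p(z)\le\limsup_{z'\to z}f(z')$.

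Put $m=\min_Kf$. By (i), there is a continuous nondecreasing $\omega$ with $\omega(0)=0$ such that, for $y\in K$ and all $h$,
$$p(y+h)\le f(y)+\langle T(y),h\rangle+\|h\|\omega(\|h\|),\qquad p(o+h)\le m+\|h\|\omega(\|h\|).$$
The $C^1$ function $\psi(h)=\int_0^{2\|h\|}\omega$ dominates the error term, and $\nabla\psi(0)=0$.

For $m\le t\le\max_Kf$, let
$$E_t=\operatorname{conv}\big(\{o\}\cup\{y\in K:T(y)=0,\ f(y)\le t\}\big).$$
Let $J$ be the compact set consisting of the triples $(y,f(y),T(y))$ with $y\in K$ and the triples $(y,t,0)$ with $y\in E_t$. For $j=(y,t,v)\in J$, put
$$P_j(z)=t+\langle v,z-y\rangle+\psi(z-y)+\|z-y\|^2.$$
Then $P_j(z)\ge p(z)+\|z-y\|^2$. For triples of the second kind, this follows from the quasiconvexity of $p$ after translating the generators of $E_t$ by $z-y$. Define
$$\gamma(j)=\tfrac12\min(P_j-p),\qquad H=\min_{j\in J}\,(P_j-\gamma(j)).$$
The first minimum is attained in a fixed ball, so $\gamma$ is continuous. The function $H$ is continuous, with $H(z)\ge\frac12\|z\|^2-\text{const}$. Call $j$ *active* at $z$ if it realizes $H(z)$.

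Since $P_j-\gamma(j)-p\ge\frac12(P_j-p)$, and $\gamma(j)>0$ when $t>p(y)$, we have:

(H1) $H\ge p$. If $H(z)=p(z)$, every triple $j$ active at $z$ has the form $(z,p(z),v)$, and $\nabla P_j(z)=v$.

(H2) If $y\in E_t$ and $p(y)<t$, then $H(y)<t$.

The set $Z=\{H=p\}$ is compact and contains $K$, and $H=f$ on $K$. From (H1) and (3) we deduce:

(H3) Let $(x,n)\in N$, $z\in\Pi(x,n)$ and $H(z)\le f(x)$. Then $z\in Z\cap\partial\Pi(x,n)$. If a triple $j$ active at $z$ has $v\ne0$, then $z\in K^*$, $f(z)=f(x)$ and $\Pi_z=\Pi(x,n)$.

The last equality holds because $z$ minimizes $P_j$ on $\Pi(x,n)$. For regular $x$, (iii) and (3) show that $E_{f(x)}$ misses $\Pi_x$. Hence:

(H4) If $x\in K^*$, then $\{H\le f(x)\}\cap\Pi_x=\Phi(x)$, and the only triple active at $y\in\Phi(x)$ is $(y,f(y),T(y))$.

*Step 2: quasiconvex envelopes.* For $0\le s\le1$, let $H_s=H+s\operatorname{dist}(\cdot,Z)^2$, and define $q_s$ by $\{q_s\le t\}=\operatorname{conv}\{H_s\le t\}$. These sets are compact and the sets $\{q_s<t\}=\operatorname{conv}\{H_s<t\}$ are open, so $q_s$ is continuous. Put $q=q_0$. Then $p\le q\le H$, and $D=\{q=p\}$ is a closed set containing $K$.

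CLAIM 1. *For $s>0$, we have $q_s=q$ on $D$ and $q_s>q$ outside $D$.*

*Proof.* Let $t=q(x)$. If $x\in D$, then $x\in\Pi(x',n)$ for some $(x',n)\in N$ with $f(x')=t$. Write $x$ as a convex combination, with positive weights, of points of $\{H\le t\}$. By (H3), all these points lie in $\partial\Pi(x',n)$ and in $Z$. Thus $q_s(x)=t$.

Conversely, suppose that $q_s(x)=t$, and write $x=\sum\lambda_iz_i$ with $\lambda_i>0$ and $H_s(z_i)\le t$. Let $\Omega=\{q<t\}$. If $z_i\notin\Omega$, then $z_i\in Z$ and $H(z_i)=t$. By (H1), either $z_i$ is a regular point with $f(z_i)=t$, or $z_i\in E_t$. In both cases $z_i\in\overline\Omega$. In the first this follows from $H\le P_j$. In the second, $p<t$ on $[o,z_i)$ by (3), and (H2) applies.

Since $\Omega$ is open and convex and $x\notin\Omega$, no $z_i$ belongs to $\Omega$, and $x\in\partial\Omega$. If all $z_i$ lie in $E_t$, so does $x$, and (H2) gives $p(x)\ge t$. Otherwise some $z_i=y$ is regular. A hyperplane supporting $\Omega$ at $x$ contains $y$. It must be $\partial\Pi_y$, because $H\le P_{(y,t,T(y))}$. Again $p(x)\ge t$, so $x\in D$. □

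*Step 3: exponential envelopes.* For $M\ge1$, let $u$ be the convex envelope of $e^{MH_s}$, and let $h=M^{-1}\log u$. Clearly $h\le q_s$. Since $e^{MH_s}$ is continuous and superlinear, its envelope is attained [6]: each $x$ is a convex combination $\sum_{i=0}^d\lambda_iz_i$, with $\lambda_i>0$ and repetitions allowed, such that $u(x)=\sum\lambda_ie^{MH_s(z_i)}$.

Choose $j$ active at $z_i$ and a point $z_i'\in Z$ nearest to $z_i$. Then $H_s$ is touched from above at $z_i$ by a $C^1$ function with gradient $\xi_i=\nabla P_j(z_i)+2s(z_i-z_i')$. Every affine function supporting $u$ at $x$ touches $e^{MH_s}$ from below at $z_i$, so its slope is $Me^{MH_s(z_i)}\xi_i$. Thus $u$ and $h$ are $C^1$. With $w_i=e^{M(H_s(z_i)-h(x))}$, we obtain
$$\nabla h(x)=w_i\xi_i,\qquad\sum\lambda_iw_i=1,\qquad w_i=1+M\langle\nabla h(x),z_i-x\rangle, \tag{4}$$
$$e^{M(h(z)-h(x))}\ge1+M\langle\nabla h(x),z-x\rangle\quad\text{for all }z. \tag{5}$$

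Let $x$ range over a bounded set. The following bounds are uniform in $s$ and $M$. Some $w_i$ is at most $1$. For this index $H_s(z_i)\le H_s(x)$, so $z_i$ and $\xi_i$ are bounded, and $\|\nabla h(x)\|\le\Lambda$ for a constant $\Lambda$. For every $i$, (4) now gives
$$H_s(z_i)\le h(x)+M^{-1}\log(1+M\Lambda\|z_i-x\|). \tag{6}$$
The last term is at most $\Lambda\|z_i-x\|$, so quadratic growth bounds all the $z_i$. As $q_s(x)\le\max H_s(z_i)$, it follows that $q_s-h\to0$ as $M\to\infty$, locally uniformly in $x$ and uniformly in $s$.

Let $h_k$ correspond to $s=1/k$ and $M=M_k\ge k$. By Claim 1 we may choose $M_k$ so large that
$$h_k-2/M_k>q\quad\text{on }\{x:\|x\|\le k,\ \operatorname{dist}(x,D)\ge1/k\}. \tag{7}$$
Note that $h_k\to q$ locally uniformly.

CLAIM 2. *For $x\in D$, the vectors $\nabla h_k(x')$ have a limit $G(x)$ as $k\to\infty$ and $x'\to x$.*

*Proof.* Put $t=q(x)$. Let $x_k\to x$ along a sequence of indices $k\to\infty$, and let $\lambda_i^k,z_i^k,\xi_i^k$ be the data of (4) at $x_k$. After extraction they converge to $\lambda_i,z_i,\xi_i$. Then $x=\sum\lambda_iz_i$, we have $H(z_i)\le t$ by (6), and $\xi_i=\nabla P_j(z_i)$ for some $j$ active at $z_i$.

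Suppose first that $x\notin\Pi_y$ for every regular $y$ with $f(y)=t$. Take $(x',n)\in N$ with $f(x')=t$ and $x\in\Pi(x',n)$, and an index with $\lambda_i>0$. By (H3), $z_i\in\Pi(x',n)$ and $\xi_i=0$. Hence $\|\nabla h_k(x_k)\|\le\|\xi_i^k\|/\lambda_i^k\to0$.

Suppose now that $x\in\Pi_y$ with $y$ regular and $f(y)=t$. By (H3) and (H4), $x\in\operatorname{conv}\Phi(y)$. As in Claim 1, $x$ lies on the boundary of $\Omega=\{q<t\}$, and $\partial\Pi_y$ is the only supporting hyperplane there.

For $z\in\Omega$, the left-hand side of (5), written for $h_k$ at $x_k$, tends to $0$. Thus $\nabla h_k(x_k)\neq0$ for large $k$. Let $n_k$ be its direction, which we may assume converges to $n$, and put $\tau_k=1/(M_k\|\nabla h_k(x_k)\|)$. Then (5) gives
$$\limsup\tau_k\le\langle n,x-z\rangle\qquad(z\in\Omega).$$
It follows that $n=T(y)/\|T(y)\|$ and, letting $z\to x$, that $\tau_k\to0$.

The positivity of $w_i$ in (4) means that $\langle n_k,z_i^k-x_k\rangle>-\tau_k$. Therefore every $z_i$, even one with $\lambda_i=0$, lies in $\Pi_y$. By (H4), $z_i\in\Phi(y)$ and $\xi_i=T(z_i)$. If $a$ is the affine function given by (iii), then (4) yields
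$$\frac1{\|\nabla h_k(x_k)\|}=\sum_i\frac{\lambda_i^k}{\|\xi_i^k\|}\longrightarrow\sum_i\lambda_ia(z_i)=a(x)>0.$$
In both cases the limit is independent of the subsequence. □

*Step 4: gluing.* Put
$$\Theta(x,t)=\sum_{k\ge1}\Big(\max\big\{e^{M_k(h_k(x)-t)}-2,\,0\big\}\Big)^2,\qquad g(x)=\inf\{t:\Theta(x,t)\le1\}.$$
Each term is $C^1$, convex in $x$ and nonincreasing in $t$. Hence $\{g\le t\}=\{\Theta(\cdot,t)\le1\}$ is convex. Moreover $h_k-2/M_k\le g\le q_1$ for all $k$. Thus $q\le g\le q_1$, so $g$ is coercive, equals $q$ on $D$, and is continuous at the points of $D$. In particular $g=f$ on $K$.

If $x\notin D$, then $g(x)>q(x)$ by (7). Only finitely many terms of $\Theta$ are nonzero near $(x,g(x))$. At that point $\Theta=1$ and $\partial_t\Theta<0$. By the implicit function theorem, $g$ is $C^1$ near $x$, and $\nabla g(x)$ is a convex combination of those $\nabla h_k(x)$ whose terms are nonzero.

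If $x\in D$, each fixed term vanishes near $(x,g(x))$. Given $\varepsilon>0$, Claim 2 therefore provides a ball $B$ around $x$ such that $\|\nabla g-G(x)\|\le\varepsilon$ on $B\setminus D$ and $q-\langle G(x),\cdot\rangle$ is $\varepsilon$-Lipschitz on $B$. Splitting a segment of $B$ at its first and last points in $D$, we see that $g-\langle G(x),\cdot\rangle$ is $\varepsilon$-Lipschitz on $B$. Thus $g$ is strictly differentiable everywhere, hence $C^1$. □

THEOREM 3.2. *Let $f:\mathbb R^d\to\mathbb R$ be quasiconvex, let $|A|<\infty$ and let $\varepsilon>0$. There is a Lipschitz quasiconvex $g\in C^1(\mathbb R^d)$ such that*
$$|\{x\in A:g(x)\ne f(x)\}|<\varepsilon.$$

*Proof.* Suppose first that each level set of $f$ meets $A$ in a null set. The local minimum values of $f$ form a countable set, since each is the minimum of $f$ on a rational ball. So almost every $x\in A$ is not a local minimizer and satisfies $f(x)>\operatorname{ess\,inf}f$. By the theorems of Crouzeix, Lusin and Egorov, we can shrink $A$ to a compact set $K$ of such points satisfying (i). The convex set $\{f<\min_Kf\}$ has positive measure, so (ii) holds. By Lemma 2.3, a further shrinking gives (iii), and Proposition 3.1 applies.

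In general, after shrinking $A$, only finitely many levels $t_1<\dots<t_l$ have positive measure in $A$. Let $d_j$ be the distance to $\{f<t_j\}$, or to an arbitrary point if this set is empty. Let $\chi_j$ equal $0$ on $\{f<t_j\}$, $d_j/(1+d_j)$ on $\{f=t_j\}$, and $1$ on $\{f>t_j\}$.

The sublevel sets of $\tilde f=f+\sum\chi_j$ have the form $\{f\le t\}$ or $\{f\le t_j\}\cap\{d_j\le c\}$, so $\tilde f$ is quasiconvex. Its level sets meet $A$ in null sets, because boundaries of convex sets are null. Also $f=\varphi\circ\tilde f$, with $\varphi$ continuous, nondecreasing and piecewise affine.

By the first part, $\tilde f$ agrees with a coercive quasiconvex $\tilde g\in C^1$ on a compact set $K$ of nearly full measure. We may assume that $\tilde g(K)$ avoids the break points of $\varphi$. Take $g=\tilde\varphi\circ\tilde g$, where $\tilde\varphi$ is smooth, nondecreasing, eventually constant, and equal to $\varphi$ on $\tilde g(K)$. □

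## 4. Integrating Factors by Means of Lower Subgradients

DEFINITION 4.1. Let $C\ge1$. An operator $T$ has property $(R_C)$ on a set $L$ if, for every cycle $x_0,\dots,x_n,x_{n+1}=x_0$ in $L$,
$$\langle T(x_0),x_1-x_0\rangle+C\sum_{i=1}^n\{\langle T(x_i),x_{i+1}-x_i\rangle\}^-\le0.$$

For $C=1$ this says that the property $(R(x))$ of [5, Definition 6.1] holds at every point of $L$. Each $(R_C)$ follows from cyclic monotonicity and implies cyclic quasimonotonicity. Multiplying $T$ by a function that lies between two positive constants only changes $C$.

Let $T$ be nowhere zero on $L$. We call a bounded function $u:L\to\mathbb R$ *ordered by $T$* if $u(y)\ge u(x)$ whenever $x,y\in L$ and $y\in\Pi_x$. Such a function has the quasiconvex extension
$$\bar u(z)=\sup\big(\{\inf u\}\cup\{u(x):x\in L,\ z\in\Pi_x\}\big). \tag{8}$$

To find an ordered function with nonvanishing gradient, we average chain potentials similar to those of [5, Theorem 6.4] over a dense set of base points. The use of distances to a dense sequence is borrowed from the theory of metric derivatives [2].

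THEOREM 4.2. *For a measurable $T:A\to\mathbb R^d\setminus\{0\}$, the following are equivalent:*

(i) *On large subsets of $A$, $T$ has property $(R_C)$, with $C$ depending on the subset.*

(ii) *On large subsets of $A$, $T=\mu\nabla f$, where $\mu>0$ and the quasiconvex function $f\in C^1(\mathbb R^d)$ depend on the subset.*

*Proof.* (ii) ⇒ (i). After shrinking, $\mu$ is continuous on the compact subset $L$, so we may assume $T=\nabla f$. Let $x,y\in L$ and $a=\langle T(x),y-x\rangle$. Recall that $f\ge f(x)$ on $\Pi_x$.

If $a\le0$, projecting $y$ onto $\partial\Pi_x$ and using a Lipschitz bound for $f$ gives $f(y)-f(x)\ge c_1a$. If $a>0$, the point $y-\tau T(y)/\|T(y)\|$ lies in $\Pi_x$ for $0\le\tau\le a/\|T(x)\|$. For $\tau$ below a threshold independent of $y$, the value of $f$ there is at most $f(y)-\frac\tau2\min_L\|T\|$. Since $a$ is bounded, $f(y)-f(x)\ge c_2a$.

The constants $c_1,c_2>0$ do not depend on $x,y$. Summing along a cycle gives $(R_C)$ with $C=\max\{1,c_1/c_2\}$.

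(i) ⇒ (ii). Shrink $A$ to a compact set $L$ on which $T$ is continuous and has property $(R_C)$. For $x,y\in L$, put
$$\delta(x,y)=\inf\Big\{-C\sum_{i=1}^n\{\langle T(x_i),x_{i+1}-x_i\rangle\}^-:\ x_i\in L,\ x_1=x,\ x_{n+1}=y\Big\}.$$
This function satisfies the triangle inequality and $0\le\delta(x,y)\le\Lambda\|x-y\|$, where $\Lambda=C\max_L\|T\|$. Let $(w_j)$ be dense in $L$, and extend each $u_j=\delta(\cdot,w_j)$ to a $\Lambda$-Lipschitz function on $\mathbb R^d$. For $x,y\in L$, the triangle inequality and $(R_C)$ give
$$u_j(y)-u_j(x)\ge C\{\langle T(x),y-x\rangle\}^-, \tag{9}$$
$$\sup_j\,\big(u_j(y)-u_j(x)\big)=\delta(y,x)\ge\langle T(x),y-x\rangle. \tag{10}$$
Inequality (9) says that $CT(x)$ is a lower subgradient of $u_j|_L$. At a density point of $L$ where all $u_j$ are differentiable, it forces $\nabla u_j(x)=\lambda_j(x)T(x)$ with $0\le\lambda_j(x)\le C$.

Suppose that all $\lambda_j$ vanish on a set $E$ of positive measure. Passing to a subset, we may assume $\langle T,e\rangle>0$ on $E$ for a fixed unit vector $e$. By Fubini's theorem, some $x\in E$ is a density point of $E$ along the line $x+\mathbb Re$. Integrating along this line, we get $u_j(x+se)-u_j(x)=o(s)$ uniformly in $j$. For small $s>0$ with $x+se\in E$, this contradicts (10).

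Thus the gradient of $u=\sum2^{-j}u_j$ is a positive multiple of $T$ almost everywhere on $L$. By (9), $u|_L$ is ordered by $T$. Applying Theorem 3.2 to its extension (8) gives (ii). □

## 5. Characterization of Nearly Integrable Operators

It remains to remove the factor $\mu$. We do so by reparametrizing the potential differently on different parts of the domain, using staircase functions as in [1]. The point is that these changes preserve the ordering.

THEOREM 5.1. *Let $A\subseteq\mathbb R^d$ have finite measure and let $T:A\to\mathbb R^d$ be measurable. The following are equivalent:*

(a) *For every $\varepsilon>0$ there is a quasiconvex $g\in C^1(\mathbb R^d)$ with $|\{x\in A:\nabla g(x)\ne T(x)\}|<\varepsilon$.*

(b) *The same holds with a quasiconvex $g$ on which no regularity is imposed.*

(c) *For every $\varepsilon>0$ there are a compact $K\subseteq A$ with $|A\setminus K|<\varepsilon$ and a constant $C$ such that $T$ has property $(R_C)$ on $K^*$ and property $(F)$ on $K$.*

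*Proof.* Theorem 3.2 gives (b) ⇒ (a). Theorem 4.2, applied on $\{T\neq0\}$, and Lemma 2.3 give (a) ⇒ (c).

Assume (c). After shrinking $K$, we may suppose that $T$ is continuous on $K$ and that $L=K^*$ and $K_0=K\setminus K^*$ are compact. If $|L|=0$, a constant function works. Otherwise we proceed in three steps, shrinking $L$ finitely many times.

*Step 1: the factor is constant on flats.* By Theorem 4.2, we may assume $T=\mu\nabla f$ on $L$, with $f$ quasiconvex and $C^1$. The function $\mu$ is continuous, and after rescaling $f$ we have $0<\mu<1$.

The operators $T$ and $\nabla f$ have the same flats in $L$. Let $x$ be a density point of $L$ at which Lemma 2.3 holds for $f$, and let $y\in\Phi(x)$. Multiplying (F2) for $\nabla f$ by $\mu(z)$ gives
$$\langle T(z),z-y\rangle=\frac{\|\nabla f(x)\|}{\|\nabla f(y)\|}\langle T(x),z-x\rangle+o(\|z-x\|),\qquad z\in L. \tag{11}$$
Comparison with (F2) for $T$ yields $\mu(y)=\mu(x)$. After shrinking, $\mu$ is thus constant on every flat.

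*Step 2: removing the factor.* Write $\mu=\sum_{k\ge1}2^{-k}\mu_k$, where $\mu_k\in\{0,1\}$ is the $k$th binary digit of $\mu$. Each $\mu_k$ is constant on flats. By Lusin's theorem we may assume that all $\mu_k$ are continuous on $L$. Fix $\rho\in(0,1)$ and put $\rho_k=\rho/k^2$.

Fix $k$, and consider the pairs $x,y\in L$ with $\mu_k(x)\ne\mu_k(y)$. If $y\in\Pi_x$, then $f(y)>f(x)$, since otherwise $y$ would belong to $\Phi(x)$. By compactness there is $\eta>0$ such that all these pairs satisfy
$$\|x-y\|\ge\eta,\qquad\text{and}\qquad f(y)\ge f(x)+\eta\ \text{ if }y\in\Pi_x. \tag{12}$$

For $\theta\in[0,\eta)$, let $I=\theta+\eta\mathbb Z+[0,\rho_k\eta]$. Averaging over $\theta$, we can choose it so that $B_k=L\cap f^{-1}(I)$ has measure at most $\rho_k|L|$. Let $\sigma$ be the continuous function with $\sigma(\theta)=\theta$, slope $1/\rho_k$ on $I$, and slope $0$ elsewhere. Then $|\sigma(t)-t|\le\eta$. Define on $L$
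$$u_k=\begin{cases}f&\text{where }\mu_k=1,\\ \sigma\circ f&\text{where }\mu_k=0.\end{cases}$$
By (12) and the monotonicity of $\sigma$, the function $u_k$ is ordered by $T$. Its Lipschitz constant is at most $1+\operatorname{Lip}(f|_L)/\rho_k$. Outside $B_k$ it is differentiable relative to $L$, with gradient $\mu_k\nabla f$.

The sum $u=\sum2^{-k}u_k$ is ordered by $T$. Since $\sum2^{-k}\operatorname{Lip}(u_k)<\infty$, it has relative gradient $\mu\nabla f=T$ outside $\bigcup B_k$, a set of measure at most $2\rho|L|$. Take $\rho$ small and apply Theorem 3.2 to the extension (8). After shrinking $L$, we obtain a quasiconvex $g\in C^1$ with $\nabla g=T$ on $L$.

*Step 3: the zeros of $T$.* Put
$$p(z)=\max\{g(x):x\in L,\ z\in\Pi_x\},\qquad r(z)=\min\{t:z\in\operatorname{conv}(L\cap\{g\le t\})\},$$
with $p=-\infty$ and $r=1+\max_Lg$ when the respective sets are empty. Both functions are quasiconvex, $p$ is upper semicontinuous, and $r$ is lower semicontinuous. Moreover $p\le r$, and $p=r=g$ on $L$.

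If $p(z)=r(z)$, then for some $x\in L$ the point $z$ lies in $\Pi_x$ and in $\operatorname{conv}(L\cap\{g\le g(x)\})$. By (1), $z\in\operatorname{conv}\Phi(x)$, and so $z\notin K_0$ by (F1). Hence $r-p\ge\eta$ on $K_0$ for some $\eta>0$.

The quasiconvex function $\max\{p,\eta\lfloor r/\eta\rfloor\}$ equals $g$ on $L$ and takes finitely many values on $K_0$. Its gradient is therefore $T$ almost everywhere on $L\cup K_0$. This proves (b). □

COROLLARY 5.2. *Let $T:A\to\mathbb R^d$ be measurable, with $\Pi_x\neq\Pi_y$ for distinct regular points. Then $T$ is nearly integrable if and only if, on large subsets of $\{T\ne0\}$, it has property $(R_C)$ for some $C$. In particular, if $f$ is continuous and strictly quasiconvex, $\mu\nabla f$ is nearly integrable on $A$ for every measurable $\mu:A\to[0,\infty)$.*

*Proof.* Property $(F)$ is automatic, which gives the first assertion. A continuous quasiconvex $f$ is constant on the convex hull of each flat of $\nabla f$, so strict quasiconvexity makes the flats singletons. Apply (b) ⇒ (c) to $\nabla f$, and restrict to sets on which $\mu$ lies between two positive constants. □

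The final question of [5] concerns the operators that satisfy $(R(x))$ at every point. For these, no condition on flats has to be added.

COROLLARY 5.3. *Every measurable $T:A\to\mathbb R^d$ with property $(R_1)$ on $A$ is nearly integrable.*

*Proof.* Take $L\subseteq\{T\ne0\}$ and $f$ from Theorem 4.2, with $T$ continuous on $L$. Let $x,y$ be density points of $L$ in the same flat at which Lemma 2.3 holds for $f$. Then (11) holds. By [5, Proposition 6.2], $T$ is monotone, so
$$\langle T(z),z-y\rangle\ge\langle T(y),z-y\rangle=\frac{\|T(y)\|}{\|T(x)\|}\langle T(x),z-x\rangle.$$
Letting $z$ approach $x$ from both sides of $\partial\Pi_x$, we see that this ratio equals the ratio in (11).

Apply $(R_1)$ to the cycle $y,z,x$, with $z\to x$ asymptotically along $T(x)$. This gives $\|T(y)\|\le\|T(x)\|$. By symmetry both ratios are $1$, and (F2) follows.

If $w$ is a convex combination of such points $y$, then $\langle T(z),z-w\rangle=\langle T(x),z-x\rangle+o(\|z-x\|)$ takes negative values. Monotonicity then excludes $T(w)=0$. Thus (c) holds after shrinking. □

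*Remarks.* (1) Property $(F)$ cannot be omitted. The operator $T(x)=(0,1+x_1)$ on $[0,1]^2$ has property $(R_2)$. At a density point $x$, (F2) would require $\|T(y)\|=\|T(x)\|$ for all $y$ on the same horizontal line. By Fubini's theorem this fails on every set of positive measure.

(2) The exceptional set cannot be required to be null. On a planar annulus centered at $0$, the operator $\mu(x)x$ is nearly integrable for every measurable $\mu>0$. If it equals $\nabla g$ almost everywhere, with $g$ quasiconvex, then (1) applied along outward spiralling polygons shows that $g$ is radial outside a null set. Hence $\mu$ must be radial.

## 6. A Cyclically Quasimonotone Operator without an Integrating Factor

We now show that $(R_C)$ cannot be replaced by cyclic quasimonotonicity.

THEOREM 6.1. *There are a compact $A\subseteq\mathbb R^2$ with $|A|>0$, a continuous $T:A\to\mathbb R^2\setminus\{0\}$ and a linear order $\prec$ on $A$ such that:*

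(i) *$\langle T(z),w-z\rangle<0$ whenever $w\prec z$;*

(ii) *for every quasiconvex $g$, the set of points of $A$ where $\nabla g$ is a positive multiple of $T$ is null.*

By (i), $T$ is cyclically quasimonotone (consider the largest point of a cycle), and its flats are singletons. If $T$ is normal to the sublevel sets of $g$, then $\nabla g\in[0,\infty)T$ at points of differentiability. So (ii) forces $\nabla g=0$ almost everywhere on $A$.

*Proof.* We take $T=(-s,1)$. Then $\langle T(z),w-z\rangle$ is the signed height of $w$ above the line of slope $s(z)$ through $z$.

A *cell* is an open triangle whose vertices have abscissas $a<b<c$ with $\frac13<\frac{b-a}{c-a}<\frac23$, the middle vertex lying above the opposite side. Its *fan* consists of the lines that join its left vertex to its points. For $z$ in a cell $\Delta$, let $s_\Delta(z)$ be the slope of the line of the fan through $z$.

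CLAIM. *Let $\Delta$ be a cell, $U$ an open set with $\overline U\subseteq\Delta$, and $\eta>0$. There are disjoint cells $\Delta_1,\dots,\Delta_l\subseteq U$ of diameter less than $\eta$, covering $U$ up to measure $\eta$, such that $|s_{\Delta_j}-s_\Delta|<\eta$ on $\Delta_j$ and, for $i<j$, $\Delta_i$ lies strictly below every line of the fan of $\Delta_j$.*

*Proof.* For integers $i\equiv j\pmod2$, put $v_{i,j}=(i,j-i^2)$. Let $\ell_j$ be the concave polygonal line through the points $v_{i,j}$ with fixed $j$. Its vertices are the midpoints of the edges of $\ell_{j+1}$. Thus the triangles with vertices $v_{i-1,j},v_{i,j+1},v_{i+1,j}$, for $i+j$ odd, tile the plane. Order them lexicographically by $(j,i)$.

A line of the fan of such a triangle has slope between $-2i$ and $-2i+2$. By concavity it lies above $\ell_j$, and to the left of $v_{i-1,j}$ it lies above $\ell_{j+1}$. Hence all earlier open triangles lie strictly below it. After the scaling $(\xi,\zeta)\mapsto(r\xi,r^3\zeta)$, the triangles meeting a fixed bounded set have diameters and fan slopes $O(r)$.

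Place the left vertex of $\Delta$ at the origin. On $\{\xi>0\}$, the projective map $(\xi,\zeta)\mapsto(-1/\xi,\zeta/\xi)$ preserves segments, the order of abscissas, and the relation of lying below a line. It makes the fan of $\Delta$ horizontal. For small $r$, the preimages of the triangles contained in the image of $U$ have all the required properties. □

Start with one cell and iterate. In each cell $\Delta$ of generation $k$, choose an open set $U_\Delta$ of nearly full measure with closure in $\Delta$, and apply the claim to it. We keep the total loss of measure below half the measure of the first cell, and let the diameters tend to $0$.

Once generation $k$ and its sets $U_\Delta$ are fixed, choose $\varepsilon_k>0$ so small that:

* the strict inequalities of the claim, restricted to the compact sets $\overline{U_\Delta}$, survive a change of slopes by at most $\varepsilon_k$;
* $\varepsilon_k\le k^{-1}\operatorname{osc}_\Delta s_\Delta$ for every cell of generation $k$.

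We require the sum of the parameters $\eta$ of all later generations to be less than $\varepsilon_k$.

Let $A$ be the intersection, over the generations, of the sets $\bigcup_\Delta\overline{U_\Delta}$. It is compact and has positive measure. On $A$ the slopes converge uniformly to a continuous function $s$. Order two points of $A$ according to the first generation that separates them. Then (i) holds.

Suppose that (ii) fails. By Theorem 3.2 we may assume that $g$ is $C^1$ and that $\nabla g=\lambda T$, with $\lambda=\partial_2g>0$, on a compact $E\subseteq A$ of positive measure. The cells of generation $k$ that meet $E$ are disjoint, and their union decreases to $E$. So we can choose cells $\Delta^k$ with $|E\cap\Delta^k|/|\Delta^k|\to1$.

On $\Delta^k$, normalize the abscissa and the fan slope so that each ranges over $(0,1)$. Let $\rho_k$ be the product of the lengths of their original ranges. Since the relative measure of $E$ tends to $1$, there are $z,w\in E\cap\Delta^k$ whose normalized coordinates tend to $(\frac18,\frac14)$ and $(\frac14,\frac34)$. By the choice of $\varepsilon_k$,
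$$\langle T(z),w-z\rangle=\big(\tfrac18+o(1)\big)\rho_k,\qquad\langle T(w),z-w\rangle=\big(-\tfrac1{16}+o(1)\big)\rho_k.$$
Move vertically from $w$ to $\partial\Pi_z$, where $g\ge g(z)$, and from $z$ to $\partial\Pi_w$, where $g\ge g(w)$. The continuity of $\partial_2g$ gives
$$g(w)-g(z)\ge\big(\tfrac18+o(1)\big)\lambda(z)\rho_k,\qquad g(z)-g(w)\ge\big(-\tfrac1{16}+o(1)\big)\lambda(z)\rho_k.$$
Adding these inequalities gives a contradiction for large $k$. □

QUESTION. The set $A$ of Theorem 6.1 is totally disconnected. Does a continuous, nowhere zero, cyclically quasimonotone operator on an open ball always have property $(R_C)$ on large subsets?
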